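# Under the Unique Games Conjecture, a Site Budget Raises the Approximation Threshold of Equal-Cost Meet-in-the-Middle k-Center from 2 to 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a meet-in-the-middle service system, agents travel from facilities to intermediate sites, and clients travel to those sites to be served. Worrell, Lamperski, and Maillart give a 2-approximation for locating $k$ facilities and arbitrarily many sites when agents and clients share one metric. They ask how far their results extend when at most $m$ sites can be built. We show that the factor of 2 does not extend. Assuming the Unique Games Conjecture, it is NP-hard to approximate the budgeted problem with equal metric costs within any factor below 3, for every fixed positive ratio $m/k$. A simple algorithm attains 3. For integer ratios and any fixed $\eta>0$, the lower bound survives even if $(1-\eta)(k+m)$ of the $k+m$ service points may be facilities, whereas a factor of 2 is achievable if all of them may be. We also give a 2-approximation for instances with $n$ clients and $m\ge k(k+1)(1+\ln n)$. Under the conjecture, the best achievable factor therefore goes from 2 to 3 and back to 2 as the site budget grows.

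## 1 Introduction

An outreach site spares patients a long trip to a clinic, and it spares health workers a visit to every village. Sites are cheaper than facilities, but they must still be staffed and supplied. A planner may therefore face two budgets, one for facilities and one for sites.

Worrell, Lamperski, and Maillart [18] introduce the *meet-in-the-middle $k$-center problem*, in which only facilities are limited. Their strongest approximation guarantee concerns the *equal metric costs regime*, where the goal is to minimize the longest distance that any agent or client travels. In this regime, a greedy algorithm is a 2-approximation. They close by asking to what extent their results extend under a budget on sites. We answer this question for equal metric costs.

**Simultaneous location under two budgets.** To see what can go wrong, suppose that the optimal cost is 1 and that clients $i$ and $j$ are served through the same optimal facility $f$. They are then joined by a route

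$$i \;-\; \text{site} \;-\; f \;-\; \text{site} \;-\; j$$

whose legs have length at most 1. If the greedy algorithm builds a facility at $i$, then $j$ can meet an agent at $f$, and both travel at most 2. However, the algorithm does not know $f$. It may send different clients of $f$ to different meeting points and so use many sites.

Alternatively, one can select at most $k+m$ well-separated clients as service points. Every client then travels at most 2, but $k$ facilities may be unable to supply these points within distance 2. Each budget is thus easy to respect on its own. We show that respecting both is hard.

### 1.1 Summary of contributions

All of our results concern equal metric costs.

**Lower bound.** In Section 4, we prove our main result, which assumes the Unique Games Conjecture (UGC).

- **A threshold of 3.** For every fixed positive ratio $m/k$, approximation within any factor below 3 is NP-hard (Corollary 4.1). Without the site budget, the same instances admit a 2-approximation, so the budget itself causes the increase.
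- **Upgrading sites does not help.** For integer ratios, the bound holds even if all but an arbitrarily small fixed fraction of the $k+m$ service points may be facilities (Theorem 4.1).

**Location methods.** In Section 5, we show that the lower bound is sharp. A routine threshold algorithm attains a factor of 3, and upgrading every site gives a factor of 2. We also develop an LP-based 2-approximation for large site budgets. Assuming $\mathrm{P}\ne\mathrm{NP}$, we obtain the following picture.

| Class of instances | Best polynomial-time factor |
|---|---|
| $m$ bounded by a constant | 2 |
| $k=m^a$, for a fixed integer $a\ge1$ | 3 (lower bound assumes the UGC) |
| $k=\lceil m/\mu\rceil$, for a fixed rational $\mu>0$ | 3 (lower bound assumes the UGC) |
| $m\ge k(k+1)(1+\ln n)$ | 2 |

## 2 Problem statement and related work

We state the problem in Subsection 2.1, state the hardness results that we use in Subsection 2.2, and review related work in Subsection 2.3.

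### 2.1 The meet-in-the-middle k-center problem with a site budget

There are $n$ clients, indexed by $[n]$. A single metric $c$ on $[n]$ gives the travel costs of both agents and clients. Write $c(i,S):=\min_{j\in S}c_{ij}$.

A *design* is a pair $(F,M)$ of disjoint subsets of $[n]$ with $F\neq\emptyset$. The members of $F$ are *facilities*, the members of $M$ are *sites*, and the members of $F\cup M$ are *service points*. As in [18], the cost of a design is

$$f(F,M):=\max\Big\{\max_{i\in M}c(i,F),\ \max_{i\in[n]}c(i,F\cup M)\Big\}.$$

Given integers $k\ge 1$ and $m\ge0$, the problem is

$$\mathrm{OPT}:=\min\{f(F,M): |F|\le k,\ |M|\le m\}. \tag{1}$$

Adding a facility, or upgrading a site to a facility, never increases the cost. Hence $m\ge n$ recovers the problem of [18], which requires $|F|=k$. The case $m=0$ is the metric $k$-center problem.

### 2.2 Hardness assumptions

We use two published results. The first relies on Khot's UGC [10]. A recent preprint [15] announces a proof of the conjecture, which would make our lower bound unconditional. We do not rely on that preprint.

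**Theorem 2.1** (Bansal and Khot [1]). *Assume the UGC. For every integer $r\ge2$ and every $\epsilon>0$, there is a polynomial-time map from 3SAT formulas to $r$-uniform hypergraphs $(V,E)$ with the following properties.*

*(i) If the formula is satisfiable, then $V$ has a partition $V_0,V_1,\dots,V_r$ with $|V_0|\le\epsilon|V|$ such that every hyperedge avoiding $V_0$ has exactly one vertex in each of $V_1,\dots,V_r$.*

*(ii) If it is unsatisfiable, then every vertex cover has at least $(1-\epsilon)|V|$ vertices.*

We use the unweighted form of the theorem. Vertex weights can be removed in the standard way, by copying each vertex in proportion to its weight and replacing each hyperedge by all of its transversals.

The second result concerns a game on a 5-regular graph $\Gamma$. Fix $t\ge1$, and let $Q$ be the set of $t$-tuples of edges of $\Gamma$.

- An *answer* to $C\in Q$ gives, separately for each coordinate $i$, two distinct colors from $[3]$ to the ends of the edge $C_i$. There are $6^t$ answers.
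- A *view* of $C$ is a tuple $z$ in which each $z_i$ is an end of $C_i$. An answer $a$ restricts to $a|_z\in[3]^t$.

A referee draws $C$ and then a view $z$ of $C$, both uniformly. One player sees only $C$ and returns an answer $a$. The other sees only $z$ and returns $\sigma\in[3]^t$. They win if $a|_z=\sigma$.

**Theorem 2.2** (Feige et al. [6] and Raz [16]; see [4, Section 2]). *For every $\delta>0$, there are an integer $t$ and a polynomial-time map from 3SAT formulas to 5-regular graphs $\Gamma$ with the following properties. If the formula is satisfiable, then $\Gamma$ is 3-colorable. If it is unsatisfiable, then no strategy wins the game with probability greater than $\delta$.*

### 2.3 Related work

**The $k$-center problem.** Metric $k$-center has a 2-approximation [7, 8], and no smaller factor is possible unless $\mathrm{P}=\mathrm{NP}$ [9]. Because it is the case $m=0$, problem (1) inherits a lower bound of 2. We know of no stronger published lower bound for (1).

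**Variants with threshold 3.** A factor of 3 is optimal for the $k$-supplier problem [8], for $k$-center with costs [3], and for fair $k$-center [17]. These problems distinguish among candidate locations through eligibility, prices, or group quotas. In (1), every location can play either role at the same price. The non-uniform $k$-center problem [2] also has several budgets, but its centers need not be close to one another.

**Techniques.** Khot and Regev [11] established optimal UGC-hardness for hypergraph vertex cover. We need the almost-partite structure added in [1]. Our auxiliary graph draws on the consistency graph of [5] and on the set cover reduction of [14]. It also uses the symmetry of the 3-coloring game under permutations of the colors, which is exploited in [6, 4]. What is new here is the way these ingredients are combined to make a site measurably less useful than a facility.

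## 3 First principles

In Subsection 3.1 we record two packing bounds. In Subsection 3.2 we observe that knowing either half of an optimal design suffices for a factor of 2. Throughout, $(F^*,M^*)$ is optimal for (1).

### 3.1 Separated sets

The value $\rho:=\mathrm{OPT}$ is an entry of $c$. Our algorithms try every entry and keep the cheapest output that satisfies the claimed size bounds, so we may assume that $\rho$ is known.

Let $G_\rho$ be the graph that joins two clients when their cost is at most $\rho$. We measure distance in $G_\rho$ in *hops*. A set is *$h$-separated* if its members are pairwise more than $h$ hops apart.

**Lemma 3.1.** *A 2-separated set has at most $k+m$ members, and a 4-separated set has at most $k$ members.*

*Proof.* Every client is within one hop of $F^*\cup M^*$ and within two hops of $F^*$. Two members of a 2-separated set cannot be within one hop of the same point. Likewise, two members of a 4-separated set cannot be within two hops of the same point. □

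### 3.2 Completing half of an optimal design

**Proposition 3.1.** *Given either $F^*$ or $M^*$, a feasible design of cost at most $2\,\mathrm{OPT}$ can be found in polynomial time. In particular, (1) has a 2-approximation when $m$ is bounded by a constant.*

*Proof.* Given $F^*$, return $(F^*,\emptyset)$.

Given $M^*$, let $Y$ consist of $M^*$ and all clients that are not within one hop of $M^*$. Every member of $Y$ is within one hop of $F^*$, so a maximal 2-separated subset $F$ of $Y$ has at most $k$ members. Every member of $Y$ is within two hops of $F$, and every other client is within one hop of $M^*$. Return $(F,M^*\setminus F)$.

For constant $m$, enumerate all candidates for $M^*$. □

## 4 A lower bound for equal metric costs

We state the main results in Subsection 4.1, construct the hard instances in Subsection 4.2, and analyze them in Subsection 4.3.

### 4.1 Main results

**Theorem 4.1.** *Assume the UGC. Fix an integer $\mu\ge1$ and a constant $\eta\in(0,1/2]$. There is a constant $\gamma>0$ such that it is NP-hard to distinguish the following cases, on instances of (1) with $m=\mu k$ and all costs in $\{0,1,2,3\}$.*

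*(Yes) $\mathrm{OPT}\le1$.*

*(No) Every design with at most $(1-\eta)(k+m)$ facilities and at most $(1+\gamma)(k+m)$ service points has cost 3.*

**Corollary 4.1.** *Assume the UGC. It is NP-hard to approximate (1) within any factor below 3. This holds on instances with $k=\lceil m/\mu\rceil$ for any fixed rational $\mu>0$, and on instances with $k=m^a$ for any fixed integer $a\ge1$.*

The reduction has two types of clients, *ports* and *probes*. We think of a service point as covering the ports within distance 1 of it. The probes force any design of cost at most 2 to cover almost all ports.

A facility at a probe covers $r$ ports. A site at a probe must share a port with the facility that supplies it, so it contributes at most $r-1$ new ports. The budgets are chosen so that this small loss cannot be afforded.

The difficulty is that ports are clients too, so in the Yes case they must serve one another. A service point at a port therefore covers at least $r$ ports, and such points could make up the loss. The next lemma gives a graph on the ports in which neighborhoods fit together perfectly in the Yes case but overlap in the No case. The graph may have loops. We write $N(u)$ for the set of neighbors of $u$ and $N(A):=\bigcup_{u\in A}N(u)$.

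**Lemma 4.1.** *For every $\delta>0$ and every integer $b\ge1$, there are an integer $r\ge\max\{b,2\}$ and a polynomial-time map from 3SAT formulas to graphs $H$ on a vertex set $U$, such that $|N(u)|=r$ for all $u\in U$ and the following hold.*

*(i) If the formula is satisfiable, then there is a coloring $\varphi:U\to[r]$ under which every vertex has exactly one neighbor of each color.*

*(ii) If it is unsatisfiable, then every $A\subseteq U$ satisfies*
$$|N(A)|\le (r-b)|A|+b\delta|U|/r .$$

*Proof.* See Appendix A.1. □

### 4.2 The instances

Decreasing $\eta$ only strengthens Theorem 4.1, so assume that $\eta$ is rational. Set

$$L:=\mu+1,\qquad b:=L+1,\qquad \delta:=\frac{\eta}{4b}.$$

Let $r$ be the integer that Lemma 4.1 provides for $\delta$ and $b$. Then set

$$\epsilon:=\frac{\eta}{5r^2},\qquad \gamma:=\frac{\eta}{4r}.$$

Given a 3SAT formula, apply Lemma 4.1 to obtain $H$. Apply Theorem 2.1, with parameters $r$ and $\epsilon$, to the same formula to obtain $(V,E)$. The clients are

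$$P:=V\times U\times[L]\ \ \text{(ports)},\qquad X:=E\times U\times[L]\ \ \text{(probes)}.$$

Form a graph $G$ on $P\cup X$ with three types of edges.

1. Join ports $(v,u,\ell)$ and $(v,u',\ell)$ whenever $u'\in N(u)$ and $u'\neq u$.
2. Join ports $(v,u,1)$ and $(v,u,\ell)$ for each $\ell\ge2$.
3. Join probe $(e,u,\ell)$ to port $(v,u,\ell)$ for each $v\in e$.

Thus each probe has exactly $r$ neighbors, all of which are ports. Let $c_{ij}$ be the minimum of 3 and the distance between $i$ and $j$ in $G$. This is a metric. Finally, set

$$s:=\frac{|P|}{r},\qquad k:=\Big\lfloor\frac{(1+r\epsilon)s}{L}\Big\rfloor,\qquad m:=\mu k.$$

Note that

$$k+m=Lk\le(1+r\epsilon)s. \tag{2}$$

All parameters are constants, so the construction takes polynomial time.

### 4.3 Analysis

**Lemma 4.2.** *If the formula is satisfiable, then $\mathrm{OPT}\le1$.*

*Proof.* Take $V_0,\dots,V_r$ from Theorem 2.1 and $\varphi$ from Lemma 4.1. The neighborhoods of the vertices in any one color class partition $U$, so each color class has $|U|/r$ members. Define

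$$T:=\{(v,u)\in V\times U:\ v\in V_0\cup V_{\varphi(u)}\},$$
$$F:=T\times\{1\},\qquad M:=T\times\{2,\dots,L\}.$$

Then

$$|T|\le \frac{|V||U|}{r}+\epsilon|V||U|=\frac{(1+r\epsilon)s}{L}.$$

Because $|T|$ is an integer, $|F|\le k$ and $|M|=\mu|F|\le m$. Every site is joined to a facility by an edge of type 2. It remains to check the two types of clients.

**Case 1.** Consider a port $(v,u,\ell)$. If $v\in V_0$, then the port is a service point. Otherwise $v\in V_i$ for some $i\in[r]$, and some $u'\in N(u)$ has color $i$. The service point $(v,u',\ell)$ is equal or adjacent to $(v,u,\ell)$.

**Case 2.** Consider a probe $(e,u,\ell)$. By Theorem 2.1(i), $e$ contains a vertex $v\in V_0\cup V_{\varphi(u)}$. The probe is adjacent to the service point $(v,u,\ell)$. □

**Lemma 4.3.** *If the formula is unsatisfiable, then every design $(F,M)$ of cost at most 2 satisfies*

$$r|F|+(r-1)|M|\ \ge\ (r-r\epsilon-b\delta)\,s.$$

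*Proof.* For a client $y$, let $D(y)$ be the set of ports within distance 1 of $y$. Let $Z:=\bigcup_{y\in F\cup M}D(y)$. We use the following observation twice:

$$\text{if } x \text{ is a probe and } c_{xy}\le2,\text{ then some neighbor of } x \text{ lies in } D(y). \tag{3}$$

This is clear if $y=x$. Otherwise, the vertex following $x$ on a shortest path to $y$ is a port, and it is within distance 1 of $y$.

We first bound $|Z|$ from below. Every probe is within distance 2 of a service point, so by (3) it has a neighbor in $Z$. Hence, for each pair $(u,\ell)$, the set $\{v:(v,u,\ell)\in Z\}$ is a vertex cover of $(V,E)$. Theorem 2.1(ii) gives

$$|Z|\ge(1-\epsilon)|P|=(r-r\epsilon)s. \tag{4}$$

Next we bound $|Z|$ from above by counting the contributions of three groups, in order.

**Service points at ports.** Let $A:=(F\cup M)\cap P$. For a port $y=(v,u,\ell)$,

$$D(y)\subseteq\big(\{v\}\times N(u)\times\{\ell\}\big)\ \cup\ \big(\{v\}\times\{u\}\times[L]\big).$$

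Apply Lemma 4.1(ii) to the part of $A$ in each of the $L|V|$ copies $\{v\}\times U\times\{\ell\}$ of $U$, and sum. Because $b=L+1$,

$$\Big|\bigcup_{y\in A}D(y)\Big|\le(r-b)|A|+b\delta s+L|A|=(r-1)|A|+b\delta s.$$

**Facilities at probes.** Each of these contributes at most $r$ further ports.

**Sites at probes.** Such a site $x$ is within distance 2 of a facility $y$. By (3), one of the $r$ ports in $D(x)$ lies in $D(y)$. The facility $y$ belongs to one of the first two groups, so this port has already been counted. Thus $x$ contributes at most $r-1$ further ports.

Adding the three contributions,

$$|Z|\le(r-1)|A|+b\delta s+r|F\cap X|+(r-1)|M\cap X|\le r|F|+(r-1)|M|+b\delta s.$$

Combining this with (4) proves the lemma. □

*Proof of Theorem 4.1.* Lemma 4.2 gives the Yes case. Suppose that the formula is unsatisfiable and that some design of cost below 3 obeys the size bounds of the No case. Its cost is an integer and hence at most 2. Using (2),

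$$
\begin{aligned}
r|F|+(r-1)|M|&=(r-1)|F\cup M|+|F|\\
&\le(r+r\gamma-\eta)(k+m)\\
&\le\Big(r-\frac{3\eta}{4}\Big)(1+r\epsilon)s\\
&\le\Big(r-\frac{3\eta}4+r^2\epsilon\Big)s=\Big(r-\frac{11\eta}{20}\Big)s.
\end{aligned}
$$

On the other hand, $r\epsilon\le\eta/5$ and $b\delta=\eta/4$. Lemma 4.3 therefore shows that the same quantity is at least $(r-9\eta/20)s$, a contradiction. □

*Proof of Corollary 4.1.* Apply Theorem 4.1 with $\eta=1/2$. Because $k\le(k+m)/2$, the No case implies $\mathrm{OPT}=3$.

To raise the facility budget from $k$ to any polynomially bounded $k'\ge k$, add $k'-k$ clients, each at distance 3 from every other client. In a design of cost below 3, each new client must be a facility and can serve no one else. The gap between 1 and 3 is therefore preserved.

For the first class of instances, start from the integer ratio $\lceil\mu\rceil$ and take $k'=\lceil m/\mu\rceil$. For the second, start from ratio 1 and take $k'=m^a$. □

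## 5 Meet-in-the-middle location methods

We match the lower bound in Subsection 5.1 and give conditions that restore the factor of 2 in Subsection 5.2. These results are unconditional.

### 5.1 A 3-approximation

The following algorithm is a direct adaptation of the threshold method of Hochbaum and Shmoys [8].

**Algorithm 1**

1. Choose a maximal 4-separated set $F$ in $G_\rho$.
2. Extend $F$ to a maximal 2-separated set $I$.
3. For each $i\in I\setminus F$, place a site at the vertex following $i$ on a shortest path in $G_\rho$ from $i$ to $F$. Call the set of sites $M$.
4. While $|M|>m$, upgrade a site to a facility.

**Proposition 5.1.** *Algorithm 1 is a 3-approximation algorithm for (1).*

*Proof.* By Lemma 3.1, after Step 3 we have $|F|\le k$ and $|F|+|M|\le|I|\le k+m$. Step 4 therefore produces a feasible design, and it does not increase the cost.

Each $i\in I\setminus F$ is three or four hops from $F$, so its site is within three hops of $F$. Each client is within two hops of $I$, and hence within three hops of a service point. □

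### 5.2 Recovering the factor of 2

**Theorem 5.1.** *In each of the following cases, a design of cost at most $2\,\mathrm{OPT}$ can be found in polynomial time.*

*(i) The design may have $k+m$ facilities and no sites.*

*(ii) The design may have $k+j$ facilities and $k+m+j$ service points, where $j:=\lceil k\ln(1+m/k)\rceil$.*

*(iii) The design must obey both budgets, and $m\ge k(k+1)(1+\ln n)$.*

*Proof.* Let $B(i)$ be the set of clients within two hops of $i$, and let $I$ be a maximal 2-separated set. By Lemma 3.1, $|I|\le k+m$. The balls centered at $I$ cover all clients, and so do the balls centered at $F^*$.

(i) Return $(I,\emptyset)$.

(ii) For $j$ rounds, build a facility at a client whose ball contains the most uncovered members of $I$. Each round covers at least a $1/k$ fraction of them, so at most $(k+m)e^{-j/k}\le k$ remain uncovered. Make these facilities as well, and let $M:=I\setminus F$.

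(iii) We use a filtering argument in the spirit of Lin and Vitter [12]. For $S\subseteq[n]$, write $x(S):=\sum_{i\in S}x_i$. By linear programming, find $x\ge0$ with

$$x([n])\le k,\qquad x(B(i))\ge1\quad\text{for all } i\in[n].$$

The indicator vector of $F^*$ shows that such an $x$ exists.

Start with $F=Z=\emptyset$. While some client $i$ has $x(B(i)\cap Z)<1/(k+1)$, add $i$ to $F$ and add $B(i)$ to $Z$. Each iteration increases $x(Z)$ by more than $k/(k+1)$. Because $x(Z)\le k$, there are at most $k$ iterations.

At termination, the weights $(k+1)x_z$ for $z\in Z$ form a fractional cover of $[n]$ by the balls $B(z)$. Its total weight is at most $k(k+1)$. The greedy set cover algorithm loses a factor of at most $1+\ln n$ against any fractional cover [13]. It therefore finds $M'\subseteq Z$ whose balls cover $[n]$, with

$$|M'|\le k(k+1)(1+\ln n)\le m.$$

Every member of $Z$ is within two hops of $F$, so $(F,M'\setminus F)$ has cost at most $2\rho$. □

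**Remark 5.1.** Part (i) shows that Theorem 4.1 fails for $\eta=0$, unless $\mathrm{P}=\mathrm{NP}$. In part (ii), both $(k+j)/(k+m)$ and $j/(k+m)$ tend to 0 as $m/k$ grows. Hence the slack $\gamma$ in Theorem 4.1 must shrink as $\mu$ grows, again unless $\mathrm{P}=\mathrm{NP}$.

**Remark 5.2.** The factor in part (iii) is optimal unless $\mathrm{P}=\mathrm{NP}$. Attach a leaf to every vertex of a graph $J$, use shortest-path costs truncated at 3, and let $m$ be at least $n$ and at least the bound in (iii). Then $\mathrm{OPT}\le1$ exactly when some set of at most $k$ clients is within distance 2 of every client. This holds exactly when $J$ has a dominating set of size at most $k$. Otherwise $\mathrm{OPT}\ge2$.

## 6 Discussion

Under the UGC, a budget on sites moves the approximation threshold for equal metric costs from 2 to 3. The increase comes from simultaneous location. A factor of 2 is easy if either the optimal facilities or the optimal sites are known. It is also easy if the site budget is dropped or pooled with the facility budget.

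We leave two directions open.

**Intermediate budgets.** Our lower bound covers $m=\mu k$ for every constant $\mu$, while our 2-approximation requires $m$ of order $k^2\log n$. Where between these budgets does the threshold return to 2?

**Other cost structures.** The hard instances are graph metrics with equal costs. The experiments in [18] use planar locations, in some cases with client costs twice as large as agent costs. Our reduction does not determine the threshold under a site budget in those settings.

## A Omitted proofs

### A.1 Proof of Lemma 4.1

*Proof of Lemma 4.1.* Take $t$ and $\Gamma$ from Theorem 2.2 for the given $\delta$. Let $q:=6^t$ and

$$W:=\{(C,a): C\in Q,\ a\text{ is an answer to }C\},$$

so that $|W|=q|Q|$.

**Blocks.** We define two types of subsets of $W$, called *blocks*. For $C\in Q$, let $B(C)$ consist of all pairs $(C,a)$. For distinct $C,C'\in Q$ with a common view $z$, and for $\sigma\in[3]^t$, let

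$$B(C,C',z,\sigma):=\{(C,a): a|_z=\sigma\}\ \cup\ \{(C',a'): a'|_z\ne\sigma\}.$$

Exactly $2^t$ answers to a tuple have a prescribed restriction to a view. Hence every block has $q$ members. Moreover, $B(C,C',z,\sigma)$ and $B(C',C,z,\sigma)$ partition $B(C)\cup B(C')$.

**Partitions into blocks.** Form a multigraph on $Q$ with one edge between distinct $C$ and $C'$ for each common view. Each tuple has $2^t$ views, and each view belongs to $5^t$ tuples, so all degrees are below $10^t$. Greedy edge coloring splits the edges into $2\cdot10^t$ matchings, some of which may be empty.

For each matching and each $\sigma\in[3]^t$, form a partition of $W$ as follows. For an edge of the matching that joins $C$ and $C'$ through the view $z$, include $B(C,C',z,\sigma)$ and $B(C',C,z,\sigma)$. For an unmatched $C$, include $B(C)$. Also form the partition $\{B(C):C\in Q\}$.

List each of these partitions $b$ times. This gives partitions $\Pi_1,\dots,\Pi_\Delta$, where

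$$\Delta=b\,(2\cdot30^t+1).$$

Every block occurs in at least one of them. Let $\mathcal B$ be their disjoint union, so that occurrences of a block in different partitions count as different members of $\mathcal B$. Then $|\mathcal B|=\Delta|Q|$, and each element of $W$ lies in exactly one block of each $\Pi_j$.

**The graph.** Let $U:=W\times\mathcal B$. Declare $(x,B)$ and $(x',B')$ to be neighbors when $x\in B'$ and $x'\in B$. This relation is symmetric, and

$$N(x,B)=B\times\{B'\in\mathcal B: x\in B'\}. \tag{5}$$

Every vertex thus has $r:=q\Delta$ neighbors, and $|U|=r|Q|^2$. The constant $r$ depends only on $\delta$ and $b$, and $r\ge\max\{b,2\}$. The construction takes polynomial time.

**Part (i).** Let $\chi$ be a proper 3-coloring of $\Gamma$, and let $S_3$ be the group of permutations of $[3]$. For each $(C,a)\in W$, there is a unique $g\in S_3^t$ such that, in every coordinate $i$, the answer $a$ colors the ends of $C_i$ by $g_i\circ\chi$. Set $\kappa(C,a):=g$.

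We claim that every block contains exactly one element with each value of $\kappa$. This is clear for $B(C)$. For $B(C,C',z,\sigma)$, fix $g$, and let $(C,a)$ and $(C',a')$ be the elements of $B(C)$ and $B(C')$ with value $g$. Then

$$a|_z=a'|_z=\big(g_i(\chi(z_i))\big)_{i\in[t]}.$$

If this tuple equals $\sigma$, then the block contains only the first of the two elements. Otherwise it contains only the second. This proves the claim.

For $B\in\Pi_j$, define $\varphi(x,B):=(\kappa(x),j)$. There are $q\Delta=r$ colors. By (5) and the claim, each color occurs exactly once in every neighborhood.

**Part (ii).** Suppose that the formula is unsatisfiable. Call $I\subseteq W$ *scattered* if no block contains two of its members. We first show that

$$|I|\le\delta|Q|\quad\text{for every scattered set } I. \tag{6}$$

Because of the blocks $B(C)$, the set $I$ contains at most one answer to each tuple. Suppose that $(C,a)$ and $(C',a')$ are distinct members of $I$ and that $z$ is a common view of $C$ and $C'$. Then $a|_z=a'|_z$, since otherwise both would lie in $B(C,C',z,a|_z)$.

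Let the first player answer according to $I$, and let the second return this common restriction. Both play arbitrarily where these rules say nothing. They win whenever the referee's tuple appears in $I$, which happens with probability $|I|/|Q|$. Theorem 2.2 gives (6).

Next, let $A_0\subseteq U$ be a set of vertices with pairwise disjoint neighborhoods. By (5),

$$N(x_1,B_1)\cap N(x_2,B_2)=(B_1\cap B_2)\times\{B'\in\mathcal B: x_1,x_2\in B'\}. \tag{7}$$

Fix $y\in W$, and consider the members $(x,B)$ of $A_0$ with $y\in B$. For any two of them, the first factor in (7) is nonempty, so the second is empty. Their first coordinates are therefore distinct and form a scattered set. By (6), there are at most $\delta|Q|$ such members.

Summing over $y\in W$ counts each member of $A_0$ exactly $q$ times. Hence

$$|A_0|\le\frac{|W|\,\delta|Q|}{q}=\delta|Q|^2=\frac{\delta|U|}{r}. \tag{8}$$

Finally, let $A\subseteq U$, and let $A_0$ be a maximal subset of $A$ with pairwise disjoint neighborhoods. Each partition was listed $b$ times, so a nonempty intersection in (7) has at least $b$ members. By maximality, every vertex of $A\setminus A_0$ has at least $b$ neighbors in $N(A_0)$. Using (8),

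$$|N(A)|\le r|A_0|+(r-b)\big(|A|-|A_0|\big)=(r-b)|A|+b|A_0|\le(r-b)|A|+\frac{b\delta|U|}{r}. \qquad\square$$
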